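\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumptions}{Theoretical Assumptions}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tw}{\widetilde w}
\newcommand{\supp}{\operatorname{supp}}

\title{Iterative Atom Refinement Beyond the Square-Root Barrier:\\ Global Convergence for Overcomplete Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Atom Refinement (IAR) estimates one atom of an unknown $N\times K$ dictionary by repeatedly averaging the samples that correlate best with the current iterate. Christie, Moscoso, Novikov, Papanicolaou and Tsogka proved its convergence from a random start for orthonormal atoms and bounded sparsity $s$. We prove that the same iteration converges globally for overcomplete dictionaries, at sparsities far above $\sqrt N$, from polynomially many Bernoulli--Gaussian samples. Started at a random sample, with $N^{2/3+\gamma}\le s\le N/\log^2N$, a single run finds an atom with probability tending to one. This holds for every tight frame with optimal restricted isometry constants and $K\le N^2/(s\log N)$, and for whitened Gaussian dictionaries with $K\le N^3/(s\log N)^2$. Started at a uniformly random direction, IAR succeeds up to linear sparsity, with redundancy $K/N$ almost $\log N$ and almost $\log^2N$, respectively. The proof rests on a monotonicity principle that compares two trajectories and tolerates interference between atoms.
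\end{abstract}

\section{Introduction}

We prove that thresholding and averaging, started at random, learns an overcomplete dictionary even when each sample mixes almost as many atoms as there are dimensions. The algorithm is Iterative Atom Refinement (IAR), introduced by Christie, Moscoso, Novikov, Papanicolaou and Tsogka~\cite{IAR} as a one-atom model of their greedy alternating method. They showed that it isolates an atom in three steps when the atoms are orthonormal, the sparsity is fixed, and the data contain every binary pattern. They left open how far the underlying mechanism reaches.

We observe $y_i=Ax_i$, $i=1,\dots,M$, where $A=[a_1,\dots,a_K]\in\RR^{N\times K}$ is unknown and each $x_i$ has about $s$ nonzero entries. From a unit vector $d^{(r)}$, IAR forms the set $S^{(r)}$ of the $M/K$ samples with the largest $\ip{d^{(r)}}{y_i}$ and sets
\begin{equation}\label{eq:iar}
d^{(r+1)}=\frac{\sum_{i\in S^{(r)}}y_i}{\big\|\sum_{i\in S^{(r)}}y_i\big\|}.
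\end{equation}
The difficult regime is $K\gg N$ and $s\gg\sqrt N$. There, the correlation of two samples no longer reveals whether they share an atom, and no change of coordinates makes the atoms orthogonal.

Our main result, Theorem~\ref{thm:single}, says that one run of \eqref{eq:iar} on whitened data converges to an atom, up to a polynomially small error, with probability $1-o(1)$. It holds in the following ranges. Here $\gamma>0$ is arbitrarily small, and RIP is the restricted isometry property of optimal order.
\begin{center}
\begin{tabular}{llll}
\toprule
Start & Sparsity & Any RIP tight frame & Gaussian dictionary\\
\midrule
random sample & $N^{2/3+\gamma}\le s\le N/\log^2N$ & $K\le N^2/(s\log N)$ & $K\le N^3/(s\log N)^2$\\
random direction & $N^{1/2+\gamma}\le s\le N/2$ & $K\le N\log^{1-\gamma}N$ & $K\le N\log^{2-2\gamma}N$\\
\bottomrule
\end{tabular}
\end{center}
For example, at sparsity $N^{0.7}$ the iteration handles $N^{1.6}/\log^2N$ Gaussian atoms. The same samples are used at every step, and $K^{1+\gamma}$ runs recover the whole dictionary.

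The argument of~\cite{IAR} shows that the order of the correlations $\ip{a_k}{d^{(r)}}$ never changes. For overcomplete dictionaries every atom acts on every correlation, and the order need not be preserved. We therefore use monotonicity in the initial condition. If an atom leads along one trajectory, by any margin, then a tiny push of the starting point toward that atom makes it win outright. A Gaussian measure barely notices such a push, so close contests must be rare.

Among correlation-based methods, clustering and spectral initialization reach sparsity about $\sqrt N$~\cite{AGM,AGMM}, weighted averages reach about $N^{2/3}$~\cite{AV}, and the subspace-intersection method of Novikov and White~\cite{NW} reaches $N/\operatorname{polylog}N$. Tensor and sum-of-squares methods also apply~\cite{GVX,BKS,MSS}. These are purpose-built global procedures. Our subject is whether a plain local iteration needs their help.

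Among optimization-based methods, the guarantees for overcomplete alternating minimization and for thresholding-and-means iterations assume a start near the solution~\cite{Agarwal,Schnass}. Arbitrary starts are understood for complete dictionaries~\cite{SQW}. The closest result is that of Qu, Zhai, Li, Zhang and Zhu~\cite{Qu}. They show that the $\ell^4$ objective has a benign landscape for incoherent tight frames with $K$ below roughly $3N$, and ask about larger $K$. We know of no published global convergence theorem for a local dictionary-learning iteration with both $K/N\to\infty$ and $s\gg\sqrt N$.

Section~\ref{sec:iar} gives the assumptions and the full recovery theorem. Section~\ref{sec:mono} states the monotonicity principle and deduces both main theorems. Section~\ref{sec:related} identifies the ideas we borrow. Sections~\ref{sec:pfmono}--\ref{sec:pfcapture} contain the remaining proofs, Section~\ref{sec:concl} concludes, and Appendix~\ref{app} supplies the estimates on the dictionary.

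\section{Iterative Atom Refinement}\label{sec:iar}

Throughout, $\ell=\log N$, $\rho=K/N\ge1$, $p=s/K$ and $\bar a_k=a_k/\|a_k\|$. We write $A_S$ for the submatrix with columns in $S$. We fix $\gamma\in(0,1/4]$ and $C_0\ge1$. Constants $c,C$ and the rates in $o(\cdot)$ depend only on these two numbers, and $N$ is large. A quantity is \emph{negligible} if it is $O(N^{-D})$ for every fixed $D$.

\subsection{Single atom recovery}

\paragraph{Algorithm (One-atom IAR~\cite{IAR}).}
\begin{enumerate}
\item \textbf{Initialization.} Take $d^{(0)}$ uniform on the sphere (\emph{uniform start}), or take $d^{(0)}=y_1/\|y_1\|$ (\emph{sample start}).
\item \textbf{Selection.} Let $S^{(r)}$ index the $M/K$ largest values of $\ip{d^{(r)}}{y_i}$, with ties broken arbitrarily.
\item \textbf{Update.} Compute $d^{(r+1)}$ by \eqref{eq:iar} and return to the selection step.
\end{enumerate}

\begin{assumptions}\leavevmode
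\begin{enumerate}
\item[(A1)] The entries of the $x_i$ are independent. Each is standard Gaussian with probability $p$ and zero otherwise. The number $M\ge K^8$ is a multiple of $K$.
\item[(A2)] One of the following regimes holds. It defines $\sigma$ and $\Lambda$.
\[
\begin{array}{llll}
\text{(U) uniform start:}& N^{1/2+\gamma}\le s\le N/2, & \sigma=1, & \Lambda=\ell^{1-\gamma};\\[1mm]
\text{(S) sample start:}& N^{2/3+\gamma}\le s\le N/\ell^2, & \sigma=\sqrt{N/s}, & \Lambda=N/(s\ell).
\end{array}
\]
\item[(A3)] The dictionary is of one of two kinds.

\emph{Deterministic:} $\rho\le\Lambda$, $AA^T=\rho I$, and
\begin{equation}\label{eq:rip}
\|A_S^TA_S-I\|\le\delta(|S|)\quad\text{whenever }\delta(|S|)\le1,\qquad
\delta(n):=C_0\sqrt{\frac{n\log(eK/n)}{N}}.
\end{equation}
\emph{Gaussian:} $\rho\le\Lambda^2$ and $A=\sqrt\rho\,(ZZ^T)^{-1/2}Z$, where $Z$ has independent $\mathcal N(0,1/N)$ entries.
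\end{enumerate}
\end{assumptions}

A Gaussian dictionary satisfies \eqref{eq:rip} for an absolute $C_0$ with probability $1-o(1)$; see Appendix~\ref{app}. The condition $AA^T=\rho I$ says that the data are whitened. Remark~\ref{rem:white} shows that the sample covariance can be used for this. From \eqref{eq:rip},
\[
|\ip{a_j}{a_k}-\mathbf 1_{j=k}|\le\mu:=\delta(2)\le C\sqrt{\ell/N}.
\]
The iteration count and accuracy in our theorems are
\[
r_*=\lceil\rho s\ell\rceil,\qquad \eps_*=\sigma^2\ell^7/N .
\]
Thus $\eps_*=\ell^7/N$ in regime (U) and $\eps_*=\ell^7/s$ in regime (S).

\subsection{Full dictionary recovery}

Perform $\lceil K^{1+\gamma}\rceil$ runs of $r_*$ steps, from independent uniform starts in regime (U) and from $y_1,y_2,\dots$ in regime (S). Retain an output $d$ if
\begin{equation}\label{eq:test}
\frac1M\sum_{i}\ip{d}{y_i}^4\ge3(p\rho)^2+3p(1-p)(1-N^{-1/5}).
\end{equation}
Apply $r_*$ more steps to each retained vector. Then go through the list and delete any vector whose inner product with an earlier one exceeds $1/2$ in absolute value.

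\begin{theorem}[Full dictionary recovery]\label{thm:full}
Under \textup{(A1)--(A3)}, with probability $1-o(1)$ this procedure returns exactly $K$ vectors. Up to order and signs, they are within $\eps_*$ of $\bar a_1,\dots,\bar a_K$.
\end{theorem}

The proof is in Section~\ref{sec:fullproof}.

\section{Monotonicity and convergence}\label{sec:mono}

At large sparsity one step of IAR moves the iterate very little, and the iterates initially follow a differential equation. We study that equation first and then return to the algorithm.

\subsection{The refinement flow}

IAR depends only on the direction of its iterate, so we work with vectors $w$ of length about $\sqrt N$. The uniform start is $w_0\sim\mathcal N(0,I_N)$. The sample start is $w_0=\sigma Ax$, and we identify it with its coefficient vector $x$. Put
\[
g_k=g_k(w)=\ip{a_k}{w},\qquad m(w)=\max_k|g_k|,\qquad
F(w)=\sum_kg_k^3a_k-3\rho\frac{\|w\|^2}{N}w .
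\]
The \emph{refinement flow} is $\dot w=F(w)$. Along it,
\begin{equation}\label{eq:coord}
\dot g_k=g_k^3+\xi_k(w),\qquad \xi_k(w):=\ip{a_k}{F(w)}-g_k^3 .
\end{equation}
The cubic term amplifies large correlations. We call $\xi_k$ the \emph{interference}. The Jacobian $H=DF$ is symmetric, and $\nabla\xi_k=(H-3g_k^2I)a_k$.

We use the following scales:
\begin{gather*}
\theta=\gamma/20,\qquad b=\sigma\sqrt\ell,\qquad \Theta=b^2\ell^{-8\theta},\qquad \eps=\ell^{-4\theta},\\
R=b\,\ell^{1/2+\theta},\qquad R_*=\sqrt s\,N^{-\theta},\qquad \kappa=\sigma\ell^{-1/2-\theta},\qquad J=\lfloor\ell^\theta\rfloor .
\end{gather*}
The largest initial correlation has order $b$. The competition between atoms is decided at level $R$, and the flow describes IAR up to level $R_*$. The push mentioned in the introduction has size $\kappa$. In both regimes,
\begin{equation}\label{eq:scales}
\frac{\sigma\sqrt N}{s}\le N^{-\gamma},\qquad \sigma\le N^{1/6},\qquad \frac{\sigma}{\sqrt s}\le N^{-1/6},\qquad R\le N^{-1/7}R_*,\qquad \rho\le\sigma^4\ell^2 .
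\end{equation}

Let $\nu_0=C_1\log(e\rho)$, where $C_1\ge16$ is a large constant for which $\delta(16N/\nu_0)\le1$. Define
\begin{gather*}
S(w)=\{k:g_k^2>\nu_0\},\qquad Q(w)=\Big(\sum_{k\in S(w)}g_k^6\Big)^{1/2},\\
B(w)=\sum_k\min(g_k^2,\nu_0)\,a_ka_k^T-\frac\rho N\big(\|w\|^2I+2ww^T\big),\qquad
\beta=\nu_0+\sqrt\rho+\sup_{\|w\|^2\le4N}\|B(w)\| .
\end{gather*}
Finally, let $\Psi(m)=C_2\big(\beta+m\sqrt{\log(e+\rho m)}\big)$ with $C_2$ a large constant.

\begin{lemma}[Geometry of the dictionary]\label{lem:geom}
For a deterministic dictionary, $\beta=o(\Theta)$. For a Gaussian one, this bound and \eqref{eq:rip} hold with probability $1-o(1)$. Given these two facts, the following hold whenever $\|w\|^2\le4N$ and $m\ge m(w)$.
\begin{enumerate}
\item[(i)] $\|A_{S(w)}\|^2\le2$ and $\|F(w)\|\le2\beta\sqrt N+2Q(w)$.
\item[(ii)] For unit $v$, $-\Psi(m)\le\ip{v}{Hv}\le3m^2+\Psi(m)$. If $v\perp a_k$, the term $3m^2$ may be replaced by $3\max_{j\ne k}g_j^2$.
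\item[(iii)] $\|(H-3g_k^2I)a_k\|\le\Psi(m)$ for all $k$.
\item[(iv)] Suppose that $m(w)\le R$ and $w=w_0+v$, where $\|A^Tw_0\|_6^6\le N\Theta^2$ and $\|v\|\le C\ell^{-8\theta}\sqrt N$. Then $\|(H-3g_k^2I)a_k\|\le b^2\ell^{-6\theta}$ for all $k$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}. From now on $A$ is a fixed dictionary with these properties. Since $\beta=o(b^2)$ and $\log(e+\rho b)=o(b^2)$,
\begin{equation}\label{eq:Psi}
\sup_{m\ge b/2}\frac{\Psi(2m)}{m^2}=o(1),\qquad \int_{b/2}^\infty\frac{\Psi(2m)}{m^3}\,dm=o(1).
\end{equation}

\subsection{Control of the interference}

Call a start $w_0$, with $g=A^Tw_0$, \emph{typical} if
\begin{enumerate}
\item[(T1)] $0.9N\le\|w_0\|^2\le1.1N$ and $\|g\|_6^6\le N\Theta^2$;
\item[(T2)] $b\le m(w_0)\le4b$, and at most $N^{1/10}$ indices satisfy $|g_k|>0.99\,m(w_0)$;
\item[(T3)] in regime (S), $|\supp x|\le2s$ and $\|g-\sigma x\|_\infty\le b/10$.
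\end{enumerate}
Run the flow from a typical start and write $m(t)=m(w(t))$. Let $\tau$ be the first time at which
\[
m(t)=R,\qquad\text{or}\qquad \max_k|\xi_k(w(t))|\ge\eps\,m(t)^3,\qquad\text{or}\qquad\|w(t)\|^2=2N .
\]
The start is \emph{regular} if $m(\tau)=R$. Let $E_k^\pm$ be the set of regular starts with $g_k(w(\tau))=\pm R$. We then call $k$ a \emph{leader}. No margin over the other atoms is required.

\begin{lemma}[Interference lemma]\label{lem:reg}\leavevmode
\begin{enumerate}
\item[(a)] The start is regular with probability $1-o(1)$.
\item[(b)] If $w_0\in E_k^+$, then $\tau\le b^{-2}$, and on $[0,\tau]$
\[
0.8N\le\|w\|^2\le1.2N,\qquad |\dot m-m^3|\le\eps m^3\ \text{a.e.},\qquad g_k\ge(1-2\eps)m .
\]
\item[(c)] $\PP(E_k^+)\ge K^{-1-3\theta}$ for every $k$.
\end{enumerate}
\end{lemma}

This is proved in Section~\ref{sec:pfreg}. The lemma alone does not produce a winner. The tolerance $\eps$ is much larger than the relative gap, of order $1/\ell$, between the two largest initial correlations.

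\subsection{Monotonicity principle}

Let $\mathcal R$ be the set of vectors $\tw$ such that $N/2\le\|\tw\|^2\le2N$, $b/2\le m(\tw)\le4R_*$, and $\tw$ is within distance $2m(\tw)$ of some $w$ with $\|w\|^2\le4N$ and $m(w)\le R$. An \emph{approximate trajectory} is a continuous, piecewise $C^1$ path that satisfies
\begin{equation}\label{eq:approx}
\Big\|\frac{d\tw}{dt}-F(\tw)\Big\|\le N^{-\theta}m(\tw)^3
\end{equation}
for as long as it has stayed in $\mathcal R$.

\begin{proposition}[Monotonicity principle]\label{prop:mono}
Let $w_0\in E_k^+$ and $1\le j\le J$. Let $\tw(t)$ be an approximate trajectory with $\|\tw(0)-w_0-j\kappa a_k\|\le1/N$. Then there is $t_*\le b^{-2}$ such that $\tw$ stays in $\mathcal R$ on $[0,t_*]$ and
\[
g_k(\tw(t_*))\ge R_*,\qquad \max_{i\ne k}|g_i(\tw(t_*))|=o(N^{-\theta/5})R_* .
\]
\end{proposition}

This statement is deterministic, and the pushed start need not be regular. It is proved in Section~\ref{sec:pfmono}. It suggests considering the sets
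\[
\widehat E_k^\pm=\bigcup_{j=1}^J\big(E_k^\pm\pm j\kappa a_k\big),
\]
which do not depend on the data. The next result, proved in Section~\ref{sec:pfcapture}, places them in the basins of attraction of the actual algorithm.

\begin{proposition}[Capture]\label{prop:capture}
With probability $1-o(1)$ over the data, the following hold for all $k$.
\begin{enumerate}
\item[(a)] Let $w$ be any vector with $\|w\|^2=N$, $g_k\ge R_*/2$ and $\max_{i\ne k}|g_i|\le N^{-\theta/5}g_k$. Then IAR started at $w$ satisfies $\|d^{(r)}-\bar a_k\|\le\eps_*$ for all $r\ge\rho s$.
\item[(b)] IAR started at any point of $\widehat E_k^+$ satisfies $\|d^{(r)}-\bar a_k\|\le\eps_*$ for all $r\ge r_*$.
\end{enumerate}
The same holds with $a_k$ and $\widehat E_k^+$ replaced by $-a_k$ and $\widehat E_k^-$.
\end{proposition}

\subsection{Single-atom convergence}

\begin{theorem}[Global convergence of IAR]\label{thm:single}
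Under \textup{(A1)--(A3)}, with probability $1-o(1)$ there are an index $k$ and a sign such that
\[
\|d^{(r)}\mp\bar a_k\|\le\eps_*\qquad\text{for all }r\ge r_* .
\]
The atom found has nearly maximal initial correlation:
$|\ip{a_k}{d^{(0)}}|\ge(1-o(1))\max_j|\ip{a_j}{d^{(0)}}|$.
\end{theorem}

\begin{proof}
For every measurable $U\subset E_k^\pm$ and $1\le j\le J$,
\begin{equation}\label{eq:shift}
\PP(U\pm j\kappa a_k)\ge c\,\PP(U).
\end{equation}
Indeed, in regime (U) we have $j\kappa\le\ell^{-1/2}$ and $|g_k|\le4\sqrt\ell$ on $U$, so the shift changes the Gaussian density by a bounded factor. In regime (S), Lemma~\ref{lem:reg}(b), (T2) and (T3) give $0<\pm x_k\le5\sqrt\ell$ on $U$. The shift preserves the support and moves $x_k$ by at most $\ell^{-1/2}$, so the same reasoning applies.

The $2K$ sets $\widehat E_k^\pm$ are disjoint, because by Proposition~\ref{prop:capture}(b) there are data for which IAR sends them near different signed atoms. Let $U_k^\pm=E_k^\pm\setminus\widehat E_k^\pm$. The $J$ translates $U_k^++j\kappa a_k$ lie in $\widehat E_k^+$. They are also disjoint: if $w,w'\in U_k^+$ and $w+j\kappa a_k=w'+j'\kappa a_k$ with $j>j'$, then $w'\in\widehat E_k^+$, a contradiction. The same holds for the other sign. By \eqref{eq:shift},
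\[
cJ\sum_{k,\pm}\PP(U_k^\pm)\le\sum_{k,\pm}\PP(\widehat E_k^\pm)\le1 .
\]
Since $J\to\infty$, Lemma~\ref{lem:reg}(a) shows that with probability $1-o(1)$ the start lies in $E_k^\pm\cap\widehat E_k^\pm$ for some $k$ and some sign. Intersect this event with that of Proposition~\ref{prop:capture}; no independence between the start and the data is needed. The last assertion follows from Lemma~\ref{lem:reg}(b) at time $0$.
\end{proof}

\subsection{Full dictionary recovery}\label{sec:fullproof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
By Lemma~\ref{lem:reg}(c) and \eqref{eq:shift}, $\PP(\widehat E_k^+)\ge cK^{-1-3\theta}$. The starts are independent, so the probability that some $\widehat E_k^+$ contains none of them is at most $K\exp(-cK^{\gamma-3\theta})=o(1)$. By Proposition~\ref{prop:capture}(b), every atom is therefore found.

It remains to examine the test. For unit $d$ and $u=A^Td$,
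\[
\EE\ip dy^4=3(p\rho)^2+3p(1-p)\|u\|_4^4 .
\]
The empirical fourth-moment tensor has mean squared Frobenius error at most $\EE\|y\|^8/M\le C(\rho s)^4/M\le CK^{-4}$. Hence, with probability $1-o(1)$ and uniformly in $d$, the test \eqref{eq:test} compares $\|u\|_4^4+O(\ell/K)$ with $1-N^{-1/5}$. Every $d$ within $\eps_*$ of a signed atom passes.

Conversely, split $\|u\|_4^4$ according to whether $u_k^2\le\nu_0/N$, $\nu_0/N<u_k^2\le N^{-1/4}$ or $u_k^2>N^{-1/4}$. By Lemma~\ref{lem:geom}(i), the last two groups together have $\sum u_k^2\le2$. Thus \eqref{eq:rip} gives
\[
\|u\|_4^4\le\frac{\nu_0\rho}N+2N^{-1/4}+\|u\|_\infty^2\big(1+\delta(2N^{1/4})\big)\le\|u\|_\infty^2+CN^{-1/4}.
\]
A retained vector is therefore within $CN^{-1/10}$ of a signed atom, and Proposition~\ref{prop:capture}(a) applies to it. The deletion step leaves one vector per atom.
\end{proof}

\section{Relation to existing theory}\label{sec:related}

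Up to a radial term, $F$ is the gradient of $\frac14\sum_k\ip{a_k}{w}^4$. This is the population objective of~\cite{Qu} and the standard objective of fourth-order tensor decomposition. Ge and Ma~\cite{GeMa} excluded spurious local maxima for random components above a certain value of the objective, and proposed studying the early stage of local search. Wu and Zhou~\cite{WuZhou} showed that, for $N^{3/2}\ll K\ll N^2$, power iteration from a uniform start needs polynomially many steps.

Several ideas in our proof have antecedents. Amplification of the largest correlation is the mechanism of the orthogonal tensor power method~\cite{AGHKT} and of~\cite{IAR}. It was carried to undercomplete random tensors by Sharan and Valiant~\cite{SV}, and to gradient flow with several spikes by Ben Arous, Gerbelot and Piccolo~\cite{BGP}. Starting from a data point is common practice, and Anandkumar, Ge and Janzamin~\cite{AGJ} analyzed it for mixtures, where a sample contains one component. At a sample, our matrix $H$ is closely related to the weighted covariance of~\cite{NW}. Separating large from small correlations by restricted isometry appears in~\cite{GeMa}. The translation argument in Theorem~\ref{thm:single} is a Gaussian relative of the isolation lemma~\cite{MVV}.

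What is specific to our setting is that a start has $s$ or more comparable competitors, and the dictionary may have no randomness to exploit. The interference lemma draws its cancellation from the start alone, and the monotonicity principle breaks the ties.

\section{Proof of the monotonicity principle}\label{sec:pfmono}

Let $w(t)$ be the flow from $w_0$. In this section $g_k$ and $m$ refer to $w(t)$. Put
\[
\Delta=\tw-w,\qquad u=\ip{a_k}{\Delta},\qquad G=g_k+u=g_k(\tw),\qquad \chi=\|\Delta_\perp\|/u,
\]
where $\Delta_\perp$ is the part of $\Delta$ orthogonal to $a_k$. Initially $\kappa/2\le u\le\sigma$ and $\chi=o(1)$. Let $t_*$ be the first time at which $t=\tau$, $u=R_*$, $u=\kappa/4$ or $\chi=1/2$. We show that only the second alternative can occur.

\paragraph{Step 1: Differential inequalities.}
On $[0,t_*]$ we have $\|\Delta\|\le2u$ and
\begin{equation}\label{eq:others}
|\ip{a_i}{\Delta}|\le(2\mu+1.5\chi)u\le u\qquad(i\ne k).
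\end{equation}
Consider the point $w+\varphi\Delta$ with $0\le\varphi\le1$. Its $k$th correlation is $g_k+\varphi u$. By Lemma~\ref{lem:reg}(b), the others are bounded in absolute value by
\[
m+\varphi u\le g_k+\varphi u+2\eps m\le2G .
\]
Also $G\ge b/2$ and $\|\Delta\|=o(\sqrt N)$. Hence $\tw\in\mathcal R$, and
\[
\dot\Delta=\bar H\Delta+e,\qquad \bar H=\int_0^1H(w+\varphi\Delta)\,d\varphi,\qquad \|e\|\le8N^{-\theta}G^3\le8\ell^2N^{-\theta}G^2u .
\]
The last bound uses $G/u\le1+4R/\kappa\le\ell^2$. Set
\[
\Gamma=3\int_0^1(g_k+\varphi u)^2d\varphi=\frac{G^3-g_k^3}{u}\ge G^2,\qquad
\Phi=C\big(\Psi(2G)+\ell^2N^{-\theta}G^2\big).
\]
Lemma~\ref{lem:geom}(iii) gives $\|(\bar H-\Gamma I)a_k\|\le\Psi(2G)$. Lemma~\ref{lem:geom}(ii) bounds the quadratic form of $\bar H$ on $a_k^\perp$ by $\Gamma+C\eps mG+\Psi(2G)$. Therefore
\begin{equation}\label{eq:two}
|\dot u-\Gamma u|\le\Phi u,\qquad
\frac d{dt}\|\Delta_\perp\|\le(\Gamma+C\eps mG+\Phi)\|\Delta_\perp\|+\Phi u .
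\end{equation}

\paragraph{Step 2: The difference stays aligned with $a_k$.}
By \eqref{eq:Psi}, $\Phi=o(G^2)$. So $u$ increases and never equals $\kappa/4$. Moreover $\dot u/(G^3-g_k^3)$ and $\dot g_k/g_k^3$ both lie in $[1/2,2]$, so
\begin{equation}\label{eq:G}
G^3/2\le\dot G\le2G^3 .
\end{equation}
We may thus use $G$ as the variable of integration. By \eqref{eq:Psi}, $\int_0^{t_*}\Phi\,dt=o(1)$. In addition,
\[
\int_0^{t_*}\eps mG\,dt\le2\eps\int_{b/2}^\infty\frac{\min(R,2G)}{G^2}\,dG\le C\eps\log\ell=o(1).
\]
The large rate $\Gamma$ cancels in the equation for $\chi$: by \eqref{eq:two}, $\dot\chi\le(C\eps mG+2\Phi)\chi+\Phi$. Gronwall's inequality gives $\chi=o(1)$ on $[0,t_*]$.

\paragraph{Step 3: The pushed trajectory escapes first.}
By Lemma~\ref{lem:reg}(b), $\Gamma\ge3g_k^2\ge3(1-5\eps)\dot m/m$. Since $\eps\log(R/b)=o(1)$, \eqref{eq:two} yields
\[
u(t)\ge c\kappa\,(m(t)/b)^3 .
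\]
Suppose $t_*=\tau$, and let $t_1$ be the time at which $m=R/2$. Then $G(t_1)\ge c\kappa R^3/b^3=c\ell^\theta R$. By \eqref{eq:G}, $t_*-t_1\le G(t_1)^{-2}=o(R^{-2})$. On the other hand, $\dot m\le(1+\eps)m^3$ gives $\tau-t_1\ge R^{-2}$. This is a contradiction. Hence $t_*<\tau\le b^{-2}$ and $u(t_*)=R_*$.

\paragraph{Step 4: A polynomial margin.}
Consider the last part of $[0,t_*]$, on which $G\ge N^{-\theta}R_*$. By \eqref{eq:scales} and \eqref{eq:others}, all correlations other than the $k$th are $o(G)$ on the segment from $w$ to $\tw$. So the quadratic form of $\bar H$ on $a_k^\perp$ is at most $o(G^2)$. Also $\Phi\le N^{-\theta/2}G^2$. It follows that
\[
\dot\chi\le G^2\big(-\chi/2+N^{-\theta/2}\big).
\]
By \eqref{eq:G}, $\int G^2dt\ge\theta\ell/2$ over this part. Thus $\chi(t_*)\le N^{-\theta/4}+2N^{-\theta/2}$. For $i\neq k$, \eqref{eq:others} now gives
\[
|g_i(\tw(t_*))|\le R+(2\mu+1.5\chi(t_*))R_*=o(N^{-\theta/5})R_* .
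\]
This proves Proposition~\ref{prop:mono}.\qed

\section{Proof of the interference lemma}\label{sec:pfreg}

We use the following form of Gaussian concentration. It requires no lower bound on the probability of $\Omega$.

\begin{lemma}\label{lem:odd}
Let $z$ be a standard Gaussian vector, let $\Omega=-\Omega$ be measurable, and let $f:\Omega\to\RR$ be odd and $L$-Lipschitz. Then
\[
\PP\big(z\in\Omega,\ |f(z)|\ge tL\big)\le2e^{-t^2/2}\qquad(t>0).
\]
\end{lemma}
\begin{proof}
The function $f_1(z)=\inf_{z'\in\Omega}(f(z')+L\|z-z'\|)$ is an $L$-Lipschitz extension of $f$. So is $f_2(z)=(f_1(z)-f_1(-z))/2$, and $\EE f_2=0$. Apply the inequality $\PP(|f_2-\EE f_2|\ge tL)\le2e^{-t^2/2}$ \cite[Theorem~5.6]{BLM}.
\end{proof}

\paragraph{Step 1: The start is typical.}
Let $n=K$ in regime (U) and $n=s$ in regime (S), and put $b_0=\sigma\sqrt{2\log n}$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:init}
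\begin{gathered}
\|w_0\|^2=(1+o(1))N,\qquad \|g\|_6^6=o(N\Theta^2),\\
m(w_0)=(1+o(1))b_0,\qquad \#\{k:|g_k|>0.98\,b_0\}\le N^{1/20}.
\end{gathered}
\end{equation}

In regime (U), the $g_k$ are Gaussian with variances $1+O(\mu)$ and correlations at most $2\mu$. A union bound controls $m(w_0)$ from above. Slepian's comparison~\cite[Section~7.2]{V} with an equicorrelated vector controls it from below. The count has mean at most $K^{0.04}$, and $\EE\|g\|_6^6\le16K=o(N\Theta^2)$. Markov's inequality gives the two remaining bounds, and the norm estimate is the law of large numbers.

In regime (S), condition on the support, which has size $(1+o(1))s$ with probability $1-o(1)$. Each entry of $g-\sigma x$ is Gaussian with variance at most $\sigma^2\delta(2s+1)^2\le C\ell$. Since $\sigma\ge\ell$, we get $\|g-\sigma x\|_\infty\le C\ell=o(b)$ with probability $1-o(1)$. The maximum and the count then follow from those for the independent nonzero entries of $x$. The norm follows from \eqref{eq:rip}. The variances of the $g_k$ sum to at most $CK$. They are at most $C\sigma^2$ on the support and at most $C\ell$ off it. Using $\rho\le\sigma^4/\ell^2$,
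\[
\EE\|g\|_6^6\le C(s\sigma^6+\ell^2K)\le CN\sigma^4=o(N\Theta^2).
\]
This proves \eqref{eq:init} and (T3). As $1.1b\le b_0\le1.5b$, the start is typical with probability $1-o(1)$.

\paragraph{Step 2: The flow before time $\tau$.}
Fix a typical start, regular or not. On $[0,\tau]$, equation \eqref{eq:coord} gives $|\dot m-m^3|\le\eps m^3$ almost everywhere. Hence
\[
\tau\le b^{-2},\qquad \int_0^\tau m^3dt\le2R,\qquad \int_0^\tau m^2dt\le C\log\ell .
\]
The ratio $q_k=|g_k|/m$ satisfies
\begin{equation}\label{eq:q}
\dot q_k\le m^2(q_k^3-q_k+2\eps).
\end{equation}
The right side is negative near $q_k=1-2\eps$ and near $q_k=0.99$, so neither level can be crossed upward. In particular, a leader has $q_k>1-2\eps$ at all times, and its correlation keeps its sign.

Let $I_0=\{k:q_k(0)>0.99\}$ and $m_1(t)=\max_{k\notin I_0}|g_k(w(t))|$. For $k\notin I_0$, \eqref{eq:q} gives $\dot q_k\le m^2(-q_k/60+2\eps)$. In the time variable $T=\int_0^tm^2$, this implies $m_1/m\le e^{-T/60}+120\eps$. Therefore
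\[
\int_0^\tau m_1^2\,dt\le C+C\eps^2\log\ell\le C .
\]
Put $v=w-w_0$. Split $S(w)$ into the indices in $I_0$, the other indices with $|g_k(w)|\le2|g_k(w_0)|$, and the rest. On the rest, $|g_k(w)|\le\min(m_1,2|\ip{a_k}{v}|)$. By Lemma~\ref{lem:geom}(i), (T1) and (T2),
\[
\|\dot v\|\le C\big(N^{1/20}m^3+\Theta\sqrt N+m_1^2\|v\|\big).
\]
Gronwall's inequality yields
\begin{equation}\label{eq:disp}
\|w(t)-w_0\|\le C\big(N^{1/20}R+\Theta b^{-2}\sqrt N\big)\le C\ell^{-8\theta}\sqrt N\qquad(t\le\tau).
\end{equation}
This proves (b). It also shows that a typical start can be irregular only if $|\xi_k(w(\tau))|\ge\eps m(\tau)^3$ for some $k$.

\paragraph{Step 3: Concentration along the flow.}
Let $z=w_0$ in regime (U). In regime (S), condition on a support of size at most $2s$ and let $z$ be the vector of nonzero coefficients. In both cases $z$ is standard Gaussian, and $z\mapsto w_0$ is linear with norm at most $2\sigma$.

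For a time $t$ and a level $m_*\in[b,2R]$, let
\[
\Omega(t,m_*)=\{z:\ w_0\text{ is typical},\ \tau\ge t,\ m(t)\le m_*\}.
\]
Because $F$ is odd, this set is symmetric and $z\mapsto\xi_k(w(t))$ is odd on it. We bound its Lipschitz constant. Integrating $\dot m\ge(1-\eps)m^3$ backward from $t$ shows that, on $\Omega(t,m_*)$,
\[
b\le m(t')\le\bar m(t'):=\big(m_*^{-2}+2(1-\eps)(t-t')\big)^{-1/2}\qquad(0\le t'\le t).
\]
Take two trajectories from this set. The upper bound also holds on the segment between them. By Lemma~\ref{lem:geom}(ii) and \eqref{eq:Psi}, their distance grows by at most the factor
\[
\exp\int_0^t\big(3\bar m^2+\Psi(\bar m)\big)dt'
\le\exp\Big(\frac1{1-\eps}\int_b^{m_*}\frac{3\bar m^2+\Psi(\bar m)}{\bar m^3}\,d\bar m\Big)\le C\Big(\frac{m_*}b\Big)^3 .
\]
By \eqref{eq:disp} and convexity, Lemma~\ref{lem:geom}(iv) applies on the segment at time $t$. So $z\mapsto\xi_k(w(t))$ is Lipschitz with constant
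\[
C\sigma(m_*/b)^3\,b^2\ell^{-6\theta}=Cm_*^3\,\ell^{-1/2-6\theta}.
\]
Lemma~\ref{lem:odd} gives
\begin{equation}\label{eq:conc}
\PP\big(z\in\Omega(t,m_*),\ |\xi_k(w(t))|\ge\eps m_*^3/16\big)\le2\exp(-c\ell^{1+4\theta}).
\end{equation}

Now take a typical start that is not regular, and let $t$ be the largest multiple of $N^{-5}$ not exceeding $\tau$. Before time $\tau$ we have $|d\xi_k/dt|\le N^4$, and $\eps m^3\ge1$. Hence $|\xi_k(w(t))|\ge\eps m(t)^3/2$ for some $k$. Let $m_*$ be the smallest of $b,2b,4b,\dots$ with $m_*\ge m(t)$. Then the event in \eqref{eq:conc} occurs. There are polynomially many triples $(k,t,m_*)$, so
\begin{equation}\label{eq:irreg}
\PP(w_0\text{ is typical and not regular})\ \text{is negligible}.
\end{equation}
With Step 1, this proves (a).

\paragraph{Step 4: Every atom can lead.}
Let $t_0=(1+\theta)\sqrt{2\log n}$. Consider the event that $g_k/\|a_k\|$ in regime (U), or $x_k$ in regime (S), lies in $[t_0,t_0+1]$. Its probability is at least $K^{-1}n^{-2\theta-\theta^2-o(1)}$.

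A start conditioned on this event is obtained from an unconditioned one by resampling that coordinate. With probability $1-o(1)$ this adds $O(b)\,a_k$, which moves every other correlation by $O(\mu b)$. By \eqref{eq:init}, with conditional probability $1-o(1)$ the start is typical, $g_k=(1+\theta+o(1))b_0$, and $q_i(0)\le1-\theta/2$ for all $i\ne k$. By Step 2, no such $i$ can be a leader. Subtracting the negligible probability \eqref{eq:irreg} proves (c).\qed

\section{Proof of the capture proposition}\label{sec:pfcapture}

We first describe one step of IAR, uniformly in the iterate.

\begin{lemma}\label{lem:step}
With probability $1-o(1)$ over the data, the following holds for every $w$ with $N/2\le\|w\|^2\le4N$. Write $m=m(w)$. One step of IAR maps the direction of $w$ to that of
\[
w+\sum_k\lambda_kg_ka_k+e_0,\qquad \|e_0\|\le N^{-1/5}/K .
\]
Moreover, there are numbers $\alpha,\eta_0>0$, depending on $w$, such that
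\begin{gather}
s+m^2\le\alpha^2\le C\ell(s+\ell m^2),\qquad \frac1{\rho\alpha^2}\le\eta_0\le\frac{\ell^4}{\rho\alpha^2},\qquad \lambda_k\ge\frac{g_k^2}{4\rho\alpha^2},\label{eq:lam1}\\
\lambda_k=\eta_0g_k^2\Big(1+O\Big(\frac{\ell^4g_k^2}{\alpha^2}\Big)\Big)\qquad\text{whenever }\ell^4g_k^2\le\alpha^2 .\label{eq:lam2}
\end{gather}
\end{lemma}

\begin{proof}
\emph{The threshold.} Let $y=Ax$ be a generic sample. Given its support, $\ip wy$ is centered Gaussian with variance $V=\sum_{k\in\supp x}g_k^2$. We have $\bar V:=\EE V\in[s/2,4s]$. Since $V$ is a sum of independent terms in $[0,m^2]$,
\begin{equation}\label{eq:chernoff}
\PP(V\ge t)\le(e\bar V/t)^{t/m^2}\quad(t\ge\bar V),\qquad \EE e^{aV}\le e^{2a\bar V}\quad(0\le a\le m^{-2}).
\end{equation}
Define $\alpha>0$ by $\PP(\ip wy>\alpha)=1/K$. Let $\overline{\mathcal N}$ be the standard normal tail.

Since $V\ge m^2$ with probability at least $p$, we have $\overline{\mathcal N}(\alpha/m)\le1/s$. If $m^2\le\bar V/8$, Chebyshev's inequality gives $\PP(V\ge\bar V/2)\ge1/2$, so that $\overline{\mathcal N}(\alpha\sqrt{2/\bar V})\le2/K$. Together these give $\alpha^2\ge c\ell(s+m^2)$. By \eqref{eq:chernoff}, $V\le C(s+\ell m^2)$ except with probability $1/(2K)$. This gives the upper bound on $\alpha$.

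\emph{The population step.} Let $h(v)=(2\pi v)^{-1/2}e^{-\alpha^2/(2v)}$, with $h(0)=0$. Let $V_k$ be $V$ with the $k$th term removed. Gaussian regression of $x_k$ on $\ip wy$ gives
\[
T(w):=\EE\big[y\,\mathbf 1_{\ip wy>\alpha}\big]=p\sum_kg_ka_k\,\EE h(g_k^2+V_k).
\]
Let $h_*$ equal $h$ on $[\alpha^2/\ell^2,\alpha^2/6]$, and extend $\log h_*$ along its tangent lines outside this interval. With $t=\alpha^2/v$,
\[
\frac{h'}h=\frac{t(t-1)}{2\alpha^2},\qquad \frac{h''}{h'}=\frac{t(t^2-6t+3)}{2\alpha^2(t-1)} .
\]
Hence $15/\alpha^2\le h_*'/h_*\le\ell^4/\alpha^2$ everywhere, and $\log h_*'$ is $(\ell^4/\alpha^2)$-Lipschitz.

Replacing $h$ by $h_*$ changes $\EE h(V)$ and $\EE h(g_k^2+V_k)$ negligibly. Below the interval, both functions are at most $\ell e^{-\ell^2/2}$. Above it, both are at most $Ce^{15v/\alpha^2}$. The arguments are at most $V+m^2$, and by \eqref{eq:chernoff}
\[
\PP(V+m^2>\alpha^2/6)\le(C/\ell)^{c\ell},\qquad \EE e^{30(V+m^2)/\alpha^2}\le C .
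\]
The Cauchy--Schwarz inequality gives the claim.

Set $\omega=\EE h_*(V)=p\,\EE h_*(g_k^2+V_k)+(1-p)\EE h_*(V_k)$, and
\[
\lambda_k=\frac{1-p}{\rho\omega}\,\EE\big[h_*(g_k^2+V_k)-h_*(V_k)\big],\qquad \eta_0=\frac{1-p}{\rho\omega}\,\EE h_*'(V).
\]
Because $\sum_kg_ka_k=\rho w$,
\begin{equation}\label{eq:T}
T(w)=p\rho\omega\Big(w+\sum_k\lambda_kg_ka_k\Big)+\text{a negligible vector}.
\end{equation}
The bounds on $\eta_0$ follow from those on $h_*'/h_*$. The expectation in $\lambda_k$ is at least
\[
(1-e^{-g_k^2/\alpha^2})\,\EE h_*(g_k^2+V_k)\ge\frac{g_k^2\,\omega}{2\alpha^2},
\]
which completes \eqref{eq:lam1}. It also equals $\int_0^{g_k^2}\EE h_*'(v+V_k)\,dv$, and $|v+V_k-V|\le g_k^2$. This gives \eqref{eq:lam2}. Finally, Mills' bound $\overline{\mathcal N}(\alpha/\sqrt v)\le vh(v)/\alpha$ shows that $1/K\le\alpha\omega/6$ up to a negligible term. So $\omega\ge1/(K\alpha)$.

\emph{The empirical step.} Let $\widehat T(w)$ be $1/M$ times the sum of the selected samples. For a class of sets of VC dimension $D$, the largest difference between empirical and true probabilities has mean at most $C\sqrt{D/M}$ \cite[Theorem~8.3.23]{V}. Intersections of two halfspaces have $D\le CN$. By the bounded differences inequality, the largest difference over this class is at most $C\sqrt{N/M}$ with probability $1-o(1)$.

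Let $Y=2\sqrt{\rho s}$. Then $\PP(\|y\|>Y)\le\PP(\|x\|^2>4s)\le e^{-cs}$. So $\|y\|\mathbf 1_{\|y\|>Y}$ has a negligible mean and, with probability $1-o(1)$, a negligible empirical mean. For unit $v$ and $\|y\|\le Y$,
\[
\ip vy=\int_0^Y\big(\mathbf 1_{\ip vy>t}-\mathbf 1_{\ip vy<-t}\big)dt .
\]
Thus $M^{-1}\sum_iy_i\mathbf 1_{\ip w{y_i}>\alpha}$ is within $CY\sqrt{N/M}$ of $T(w)$, up to a negligible term. The selected set and $\{i:\ip w{y_i}>\alpha\}$ are nested, and their sizes differ by at most $C\sqrt{NM}$. Therefore
\begin{equation}\label{eq:emp}
\sup_w\|\widehat T(w)-T(w)\|\le C\sqrt{sK}\,K^{-4}.
\end{equation}
Since $\alpha\le C\ell\sqrt N$, we have $p\rho\omega\ge cs/(\ell N^{3/2}K)$. Dividing \eqref{eq:emp} by this and using \eqref{eq:T} gives $\|e_0\|\le C\ell s^{-1/2}/K\le N^{-1/5}/K$.
\end{proof}

For the rest of the section we work on the event of Lemma~\ref{lem:step}. Replacing $a_k$ by $-a_k$ changes neither that lemma nor the flow, so we treat only the positive sign.

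\begin{proof}[Proof of Proposition~\ref{prop:capture}\textup{(a)}]
Write $g=g_k$, $\zeta=\max_{i\ne k}|g_i|/g\le N^{-\theta/5}$ and $S=S(w)$. Formula \eqref{eq:lam2} applies to every $i\ne k$. By the definition of $B$,
\[
\sum_{i\notin S}g_i^3a_i=3\rho w+B(w)w-\nu_0A_SA_S^Tw .
\]
The error terms in \eqref{eq:lam2} for $i\notin S$ contribute a vector of norm at most $C\eta_0\ell^4\nu_0^2\rho\sqrt N/s$. This is at most $\eta_0\beta\sqrt N$, by \eqref{eq:scales} and $\beta\ge\sqrt\rho$. The same bound holds for $\|e_0\|$. After division by $1+3\rho\eta_0=1+o(1)$, the next iterate is therefore
\[
w^+=w+\lambda ga_k+E,\qquad E=\frac{\ell^4\lambda}{g^2}\Big(v+\sum_{i\in S\setminus\{k\}}c_ia_i\Big).
\]
Here \eqref{eq:lam1} gives $\lambda\ge g^2/(5\rho\alpha^2)$ and $\eta_0\le5\ell^4\lambda/g^2$, so that
\[
\|v\|\le C\beta\sqrt N,\qquad |c_i|\le C|g_i|^3,\qquad \lambda\ge\frac{cN^{-2\theta}}{\rho\ell^2}.
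\]

\emph{The margin persists.} Since $\sum_{i\in S}g_i^2\le2N$, \eqref{eq:scales} gives
\[
\|A^TE\|_\infty\le C\ell^4\lambda g\Big(\frac{\beta\sqrt N}{g^3}+\zeta^3+\frac{\mu N\zeta}{g^2}\Big)=o(N^{-\theta/5})\,\lambda g .
\]
Hence $g_k(w^+)\ge(1+\lambda/2)g$, while $|g_i(w^+)|\le N^{-\theta/5}(1+\lambda/2)g$ for $i\ne k$.

\emph{The angle contracts.} Let $P=\|w_\perp\|/g$, where $w_\perp$ is the part of $w$ orthogonal to $a_k$. Then $N=g^2(\|a_k\|^{-2}+P^2)$ and $\zeta\le2\mu+2P$. By Lemma~\ref{lem:geom}(i),
\[
\frac{\|E\|}{\lambda g}\le C\ell^4(1+P)\Big(\frac\beta{g^2}+\zeta^2\Big)=o(P+\eps_*).
\]
To check the last step for $P\ge1$, note that $\beta/g^2+\zeta^2$ is polynomially small. For $P<1$, use $\beta/g^2\le C\sigma^2\ell/N$ and $\zeta^2\le16\mu^2+4N^{-\theta/5}P$. The next value of $P$ thus satisfies
\[
P^+\le\frac{P+\|E\|/g}{1+\lambda/2}\le\frac{1+\lambda/4}{1+\lambda/2}\,\max(P,\eps_*/2).
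\]
In particular, $g_k\ge R_*/2$ still holds after rescaling $w^+$ to length $\sqrt N$, so the argument can be repeated. Initially $P\le\sqrt N$. After $C\rho\ell^3N^{2\theta}\le\rho s$ steps we have $P\le\eps_*/2$, and this persists. Since $\|d-\bar a_k\|\le\|a_k\|P$, part (a) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:capture}\textup{(b)}]
Let $\tw\in\mathcal R$ and $m=m(\tw)$. Then \eqref{eq:lam2} applies to every index. Collect the multiples of $\tw$ in Lemma~\ref{lem:step}. The next iterate is then a positive multiple of
\begin{equation}\label{eq:euler}
\tw+\eta\,(F(\tw)+e),\qquad \eta=\frac{\eta_0}{1+3\rho\eta_0\|\tw\|^2/N}\in\Big[\frac c{\rho s\ell},\frac{\ell^4}{\rho s}\Big],
\end{equation}
where
\[
\|e\|\le\frac{C\ell^4}s\big(\nu_0^2\rho\sqrt N+m^2Q(\tw)\big)+C\ell N^{-1/5}.
\]
Write $\tw=w+\Delta$ as in the definition of $\mathcal R$, and let $S=S(\tw)$. By Lemma~\ref{lem:geom}(i),
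\[
Q(\tw)\le\big(\|A_S^Tw\|_6+\|A_S^T\Delta\|_2\big)^3\le C(R^2\sqrt N+m^3).
\]
The same bound holds for $\|F(\tw)\|$. By \eqref{eq:scales} and $b/2\le m\le4R_*$, we have
\[
\frac{R^2\sqrt N+m^3}s\le\ell^CN^{-2\theta}m,\qquad \frac{\rho\sqrt N}s\le\ell^CN^{-2\theta}m^3 .
\]
Consequently,
\begin{equation}\label{eq:small}
\|e\|\le\ell^CN^{-2\theta}m^3,\qquad \eta\|F(\tw)+e\|\le\ell^CN^{-2\theta}m .
\end{equation}
On the segment from $\tw$ to the point \eqref{eq:euler}, Lemma~\ref{lem:geom}(ii) gives $\|H\|\le Cm^2$. So $F$ varies by at most $\ell^CN^{-2\theta}m^3$ along it.

Start from a point of $\widehat E_k^+$ and join the successive points \eqref{eq:euler} by segments, spending time $\eta$ on each. Continue arbitrarily if a vertex leaves $\mathcal R$. The preceding estimates show that this polygon satisfies \eqref{eq:approx}, so Proposition~\ref{prop:mono} applies. The time $t_*$ is reached within $C\rho s\ell/b^2+1\le C\rho s$ steps. By \eqref{eq:small}, the last vertex before $t_*$ is within $N^{-\theta}R_*$ of $\tw(t_*)$. Rescaled to length $\sqrt N$, it satisfies the hypotheses of part (a).
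\end{proof}

\begin{remark}[Empirical whitening]\label{rem:white}
Suppose the data are generated by a matrix $A_0$ of full row rank, and $A=\sqrt\rho\,(A_0A_0^T)^{-1/2}A_0$ satisfies (A3). An i.i.d.\ Gaussian $A_0$ is an example. Whitening by the sample covariance produces, up to a rotation and a scalar, the vectors $(I+X)y_i$ with $X$ symmetric. The sample covariance of the $y_i$ has mean $(s/N)I$ and mean squared Frobenius error at most $C\rho^2s^2/M$. Hence $\|X\|\le\ell K^{-3}$ with probability $1-o(1)$.

In the variable $(I+X)d$, a step of IAR on these data is $(I+X)^2\widehat T$. Since $\|\widehat T\|\le C\sqrt{\rho s}/K$, the bound \eqref{eq:emp} is unaffected. The start moves by less than $1/N$, which Proposition~\ref{prop:mono} allows. So Theorem~\ref{thm:single} holds for the empirically whitened atoms, with error $2\eps_*$.
\end{remark}

\section{Conclusions}\label{sec:concl}

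The amplification found in~\cite{IAR} does not depend on orthogonality or on bounded sparsity. On whitened data, the same selection and averaging rule converges from a random sample for polynomially overcomplete dictionaries, and from a random direction at linear sparsity. Preservation of the order of the atoms is replaced by monotonicity with respect to the start.

The result has limits. We use symmetric Bernoulli--Gaussian coefficients, so our theorems do not contain the binary case of~\cite{IAR}. Recovery is approximate. The requirement $M\ge K^8$ comes from a crude uniform estimate and is surely wasteful. We also prove no lower bound. The argument stops, up to logarithmic factors, when the interference scale $\beta$ reaches the squared initial correlation $b^2$. We expect this to be a real transition for Gaussian dictionaries, near $K=N\log^2N$ for a uniform start and near $K=N^3/s^2$ for a sample start, but this remains a conjecture.

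\appendix
\section{Appendix. Estimates for the dictionary}\label{app}

We prove Lemma~\ref{lem:geom}.

\paragraph{Step 1 (level sets).}
Assume \eqref{eq:rip} and $\|w\|^2\le4N$. For $\nu\ge\nu_0$ let $S_\nu=\{k:g_k^2>\nu\}$. Any set $S$ of size at most $16N/\nu_0$ has $\|A_S\|^2\le2$, and so $\sum_{k\in S}g_k^2\le8N$. Thus $S_\nu$ has no subset of size $\lfloor8N/\nu\rfloor+1$. We conclude that
\[
|S_\nu|\le8N/\nu,\qquad \|A_{S_\nu}\|^2\le2 .
\]

\paragraph{Step 2 (the Jacobian).}
Differentiating $F$ gives
\begin{equation}\label{eq:layer}
\frac13H(w)=B(w)+\sum_k(g_k^2-\nu_0)_+a_ka_k^T=B(w)+\int_{\nu_0}^\infty A_{S_\nu}A_{S_\nu}^T\,d\nu .
\end{equation}
Since $F(w)=H(w)w/3$, this proves (i). With $\delta(0)=0$, put
\[
D(w)=\int_{\nu_0}^\infty\delta(2|S_\nu|)\,d\nu .
\]
The integrand vanishes for $\nu\ge m^2$ and is otherwise at most $C\sqrt{\log(e\rho\nu)/\nu}$. Hence $D(w)\le Cm\sqrt{\log(e+\rho m)}$.

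Inserting $\|A_{S_\nu}\|^2\le1+\delta(|S_\nu|)$ in \eqref{eq:layer} proves the first part of (ii). If $v\perp a_k$, the index $k$ can be deleted from every $S_\nu$, which proves the second part. For nonempty $S=S_\nu$, applying \eqref{eq:rip} to $S\cup\{k\}$ gives
\[
\|A_SA_S^Ta_k-\mathbf 1_{k\in S}\,a_k\|\le\sqrt2\,\delta(2|S|).
\]
Also, $\int_{\nu_0}^\infty\mathbf 1_{k\in S_\nu}d\nu$ differs from $g_k^2$ by at most $\nu_0$. Therefore
\begin{equation}\label{eq:off}
\|(H-3g_k^2I)a_k\|\le C(\beta+D(w)),
\end{equation}
which proves (iii).

\paragraph{Step 3 (the refined bound).}
Assume $\beta=o(\Theta)$; this is shown in Step 4. In regime (S), $\sigma\ge\ell$ gives
\[
\Psi(R)\le C(\beta+\sigma^2\ell^{1/2+\theta})\le b^2\ell^{-6\theta},
\]
so (iv) follows from (iii). In regime (U), put $r=C\ell^{-8\theta}$. Each $k\in S_\nu$ has $|\ip{a_k}{w_0}|>\sqrt\nu/2$ or $|\ip{a_k}v|>\sqrt\nu/2$. Hence
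\[
|S_\nu|\le\min\Big(\frac{8N}\nu,\ \frac{64N\Theta^2}{\nu^3}+\frac{8r^2N}\nu\Big).
\]
For $\nu\le R^2$ the right side is at least $K\ell^{-C}$. Since $\delta$ is increasing,
\[
\delta(2|S_\nu|)\le C\sqrt{\log\ell}\,\big(\Theta\nu^{-3/2}+r\nu^{-1/2}\big).
\]
Thus $D(w)\le C\sqrt{\log\ell}\,(\Theta+rR)\le C\sqrt{\log\ell}\;\ell^{1-7\theta}$, and \eqref{eq:off} gives (iv).

\paragraph{Step 4 (the size of $\beta$).}
For any tight frame, $\|B(w)\|\le(\nu_0+12)\rho$, so $\beta\le C\rho\log(e\rho)$. For a Gaussian dictionary we show that, with probability $1-o(1)$, \eqref{eq:rip} holds and
\begin{equation}\label{eq:betaG}
\beta\le C\sqrt\rho\,\log^{3/2}(e\rho).
\end{equation}
Under (A3), either bound gives $\beta\le C\Lambda\log^{3/2}(e\Lambda)$. This is $o(\Theta)$ in both regimes.

The matrix $A/\sqrt\rho$ has uniformly random orthonormal rows. For a fixed unit $x$ and $0<t\le1/2$, we therefore have $\PP(|\|Ax\|^2-1|>t)\le2e^{-cNt^2}$~\cite{DG}. For each size $n$, take $t=\delta(n)/2$ and apply a union bound over the at most $(eK/n)^n$ supports and over a $1/4$-net of size $9^n$ on each, as in~\cite{BDDW}. This gives \eqref{eq:rip} for a large absolute $C_0$.

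If $\rho$ is bounded by a constant, \eqref{eq:betaG} follows from the bound for tight frames. So let $\rho$ be large. With probability $1-o(1)$ the singular values of $Z$ lie in $[\sqrt\rho-2,\sqrt\rho+2]$ \cite[Section~7.3]{V}. Then $A=WZ$ with $W$ symmetric and $\|W-I\|\le C\rho^{-1/2}\le1/2$. Let $B_Z$ be defined like $B$, with the columns $z_k$ of $Z$ in place of the $a_k$. For $\|w\|^2\le4N$,
\[
\|B(w)-WB_Z(Ww)W\|\le C\rho\|W-I\|\le C\sqrt\rho .
\]
It thus suffices to bound $\|B_Z(w)\|$ for $\|w\|\le3\sqrt N$.

Fix such a $w$ and a unit vector $v$. Without truncation,
\[
\sum_k\EE\ip{z_k}w^2\ip{z_k}v^2=\frac\rho N\big(\|w\|^2+2\ip wv^2\big).
\]
Truncation at $\nu_0$ changes this by at most $C\rho e^{-c\nu_0}\le C$, as $C_1$ is large. The truncated summands are independent, with subexponential norm at most $C\nu_0/N$. By Bernstein's inequality \cite[Theorem~2.8.1]{V},
\[
\PP\Big(|\ip v{B_Z(w)v}|>C+\frac{C\nu_0}N\big(\sqrt{Kt}+t\big)\Big)\le2e^{-t}.
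\]
Take $t=CN\log(e\rho)$, and a union bound over a $1/4$-net for $v$ and a $\rho^{-2}\sqrt N$-net for $w$. This gives $\|B_Z(w)\|\le C\sqrt\rho\log^{3/2}(e\rho)$ at every point of the net.

Finally, move $w$ by a vector $\Delta$ with $\|\Delta\|\le\rho^{-2}\sqrt N$. Since $\|Z\|^2\le4\rho$, the set $S$ of indices with $|\ip{z_k}\Delta|>1/\rho$ has at most $4N/\rho\le16N/\nu_0$ elements. These indices change $B_Z$ by at most $\nu_0\|Z_S\|^2\le4\nu_0\|A_S\|^2\le8\nu_0$. The other indices change it by at most $2\sqrt{\nu_0}\,\rho^{-1}\|Z\|^2\le8\sqrt{\nu_0}$. The centering term changes by at most $C$. This proves \eqref{eq:betaG}.\qed

\end{document}
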